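\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bT}{\mathbf{\Theta}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OP}{O_{\mathbb P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Tr}{Tr}

\title{On the Kernel Modes That Carry the Error\\ of Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

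\begin{document}
\maketitle

\begin{abstract}
In 2026 Guo, He and Morel attached a stochastic gradient kernel to SGD and stated that, at stationarity, the residual concentrates near its null space. We show that this statement fails, and we determine the weakest spectral cutoff that repairs it. For two-layer sigmoid networks we construct an open set of targets for which it fails at every width $m\ge2$, from almost every initialization in a cube whose size does not depend on $m$. The error tends to a positive constant, while the share of it in the null space vanishes as the width grows. For one explicit target that share is $O(\eta)$ at a fixed width, where $\eta$ is the learning rate. The reason is a spectral law at minima where neurons coincide. Mini-batch noise separates these neurons and creates groups of eigenvalues of orders $\eta,\eta^2,\eta^3,\dots$, and we identify their multiplicities, their limiting eigenspaces and the error they carry. At every such minimum satisfying a nondegeneracy condition, the residual concentrates on the eigenvalues below $\lambda$ if and only if $\lambda/\eta\to\infty$. The results hold for the discrete iterates and for their diffusion approximation.
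\end{abstract}

\section{Introduction}

The spectrum of a kernel is a standard guide to what a model can learn. For very wide networks in the lazy regime, training is governed by a fixed tangent kernel~\cite{jacot}. Each mode of the target is learned at a speed set by its eigenvalue, and only the null space is left in the end; learning curves admit a similar description~\cite{bordelon}. At finite width the kernel changes during training~\cite{fort}, and the final kernel can be a much better representation than the initial one~\cite{long}. One would like to read the error of a trained network from this final kernel.

Domingos~\cite{domingos} expressed the output of gradient flow as an integral of the evolving kernel. Guo, He and Morel~\cite{ghm} carried the formula over to mini-batch training, using the diffusion approximation of~\cite{lte}, and later refined it to second order~\cite{ghm2}. Their result on generalization is~\cite[Theorem~3.8]{ghm}. It states that, when the expected loss is stationary up to $O(\eta)$, the distance from the residual $\Delta_T$ to the null space of the final kernel operator $\cK_T$ tends to zero in probability. The error would then be the energy of the target in $\ker\cK_T$.

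The proof in~\cite{ghm} shows that $\cK_T^{1/2}\Delta_T$ is small. To pass from there to the null space one needs a lower bound on the positive eigenvalues of $\cK_T$, which is a random operator that depends on $\eta$. This leads to two questions. How small are the eigenvalues that stochastic training actually produces, and which of them carry the error?

Our answer draws on three lines of work. Fukumizu and Amari~\cite{fa} showed that duplicating a neuron can create a continuum of local minima, depending on the sign of a matrix that we call $S_c$ below. Such minima exist at arbitrary width~\cite{ps,dls}, and for ReLU networks small initialization is known to lead to spurious stationary points~\cite{bf}. Secondly, SGD near a manifold of minima behaves transversally like an Ornstein--Uhlenbeck process~\cite{blanc,lwa}, and over long times its noise can make neurons identical~\cite{chen}. Thirdly, kernel matrices on a shrinking set of nodes have eigenvalues that scale as powers of its diameter. This is the flat limit of Driscoll and Fornberg~\cite{df}, whose spectrum was described by Wathen and Zhu~\cite{wz} and by Barthelm\'e and Usevich~\cite{bu}.

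The flat limit requires nodes in general position. It is not evident that SGD supplies them. At a minimum where $m$ neurons coincide, all hidden weights receive the same noise up to scalar factors, so the rank of the noise does not grow with $m$. We prove that the neurons are nevertheless driven into general position at scale $\sqrt\eta$. The learning rate therefore sets the lower part of the spectrum of the trained kernel. To our knowledge this connection, and the following results, are new.

\begin{itemize}
\item We find the optimal form of the null-space theorem. At a regular minimum of a two-layer network (Definition~\ref{def:reg}), the theorem holds exactly when no two neurons coincide. Otherwise the null space must be enlarged to all eigenvalues below a cutoff $\lambda$, and $\lambda/\eta\to\infty$ is necessary and sufficient (Theorem~\ref{thm:cutoff}).
\item We describe the spectrum below this cutoff. It contains groups of eigenvalues of orders $\eta,\eta^2,\dots$, with deterministic limiting eigenspaces (Theorem~\ref{thm:ladder}). We also bound the null-space energy from both sides by linear approximation errors (Theorem~\ref{thm:null}).
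\item We show that these minima are reached from random initialization, for an open set of targets and every width $m\geq 2$. For an explicit target, asymptotically all of the error lies on eigenvalues of order $\eta$ and none of it in the null space (Theorem~\ref{thm:example}).
\end{itemize}

Section~\ref{sec:prelim} fixes the model and recalls the statement under study. Section~\ref{sec:spec} proves the spectral results, and Section~\ref{sec:example} constructs the example. Section~\ref{sec:concl} concludes. Two technical proofs are placed in the appendices.

\section{Preliminaries}\label{sec:prelim}

Let $\cP$ be a compactly supported probability measure on $\R^p$, and let $f^*$ be a bounded target. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\cP)$, also $\|\cdot\|$ for operator norms, and $|\cdot|$ for Euclidean norms. Set $q=p+1$ and $\sigma(t)=1/(1+e^{-t})$. A neuron with weights and bias $w\in\R^q$ is the function $\phi(w):x\mapsto\sigma(w\cdot(x,1))$. The network, its residual and its loss are
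\[
f(\cdot,\bT)=\frac1m\sum_{i=1}^m a_i\phi(w_i),\qquad \Delta=f^*-f(\cdot,\bT),\qquad L(\bT)=\tfrac12\|\Delta\|^2 ,
\]
where $\bT=(a_i,w_i)_{i\le m}\in\R^d$ and $d=m(q+1)$. All parameters are trained. As in the proof of~\cite[Theorem~3.8]{ghm}, one measure $\cP$ defines both the loss and the error. It may be continuous or empirical.

SGD performs $\bT_{k+1}=\bT_k-\eta\nabla L_{\mathcal B_k}(\bT_k)$ with independent batches of a fixed size. A batch is an i.i.d.\ sample from $\cP$ or, for an empirical measure, a uniformly chosen proper subset of the data. In both cases the gradient noise has covariance $\bS(\bT)=c_0\operatorname{Cov}_{x\sim\cP}(\Delta(x)\nabla_{\bT}f(x,\bT))$ with $c_0>0$. The diffusion approximation is
\[
\mathrm d\bZ_t=-\nabla L(\bZ_t)\,\mathrm dt+\sqrt\eta\,\bS^{1/2}(\bZ_t)\,\mathrm d\mathbf W_t,\qquad \bZ_0=\bT_0 .
\]

\subsection{Gradient kernel and the null-space statement}

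Let $J:\R^d\to L^2(\cP)$ be the differential of $\bT\mapsto f(\cdot,\bT)$. Then $\nabla L=-J^*\Delta$, and the integral operator of the gradient kernel is $\cK=JJ^*$. For $g\in L^2(\cP)$ put $h_g(w)=\langle g,\phi(w)\rangle$. This function is real analytic, it satisfies $|\partial^\alpha h_g|\le C_\alpha\|g\|$, and
\begin{equation}\label{eq:form}
\langle g,\cK g\rangle=|J^*g|^2=\frac1{m^2}\sum_{i=1}^m\Bigl(h_g(w_i)^2+a_i^2|\nabla h_g(w_i)|^2\Bigr).
\end{equation}
We denote the spectral projections of $\cK$ by $\Pi_{>\lambda}$ and $\Pi_{\le\lambda}$. Thus $\Pi_0:=\Pi_{\le0}$ projects onto $\ker\cK$.

All derivatives of $f$ in $\bT$ are $O(1+|a|)$, so the smoothness and growth hypotheses of~\cite[Theorem~3.8]{ghm} hold. Its remaining hypothesis is stationarity,
\begin{equation}\label{eq:stat}
\frac{\mathrm d}{\mathrm dt}\E[L(\bZ_t)]\Big|_{t=T}=O(\eta).
\end{equation}
Its conclusion is that, at the parameter $\bZ_T$,
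\begin{equation}\label{eq:claim}
\dist(\Delta,\ker\cK)=\|\Pi_{>0}\Delta\|\longrightarrow0\quad\text{in probability as }\eta\to0 .
\end{equation}

\subsection{What a small gradient implies}

The following elementary estimate is the positive part of the argument in~\cite{ghm}, written with a cutoff.

\begin{lemma}\label{lem:upper}
For every $\bT$ and every $\lambda>0$,
\[
\|\Pi_{>\lambda}\Delta\|^2\le\frac{|\nabla L|^2}{\lambda},\qquad
\Bigl|\,\|\Delta\|^2-\|\Pi_{\le\lambda}f^*\|^2-\|\Pi_{>\lambda}\Delta\|^2\Bigr|\le 2|a|\,|\nabla L|+\lambda|a|^2 .
\]
Moreover, $\Pi_0\Delta=\Pi_0f^*$.
\end{lemma}

\begin{proof}
The first bound follows from $|\nabla L|^2=\langle\Delta,\cK\Delta\rangle$. The network is linear in $a$, so $f=Jv$ with $v=(a_i,0)_i$. This gives $\Pi_0f=0$ and
\[
\|\Pi_{\le\lambda}f^*\|^2=\|\Pi_{\le\lambda}\Delta\|^2+2v\cdot J^*\Pi_{\le\lambda}\Delta+\|\Pi_{\le\lambda}Jv\|^2 .
\]
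Finally, $|J^*\Pi_{\le\lambda}\Delta|\le|J^*\Delta|$ and $\|\Pi_{\le\lambda}J\|\le\sqrt\lambda$.
\end{proof}

When $|\nabla L|^2=O(\eta)$, the lemma controls the eigenvalues much larger than $\eta$. We now show that the dynamics of SGD allows no smaller cutoff.

\section{Spectrum of the stochastic gradient kernel}\label{sec:spec}

\subsection{Fluctuations at a regular minimum}

Fix a parameter $\bT^\circ$; a superscript $\circ$ marks quantities evaluated there. Let $\omega_1,\omega_2,\dots$ be its distinct hidden vectors, and call $I_c=\{i:w_i^\circ=\omega_c\}$ a \emph{cluster}. The network function is constant on the affine space
\[
\cM=\Bigl\{\bT:\ w_i=w_i^\circ\text{ for all }i,\quad \sum_{i\in I_c}a_i=\sum_{i\in I_c}a_i^\circ\text{ for all }c\Bigr\}.
\]
Let $\cN$ be the space of vectors orthogonal to $\cM$. It contains all the $w$-directions. Finally, let $P_j$ be the orthogonal projection of $L^2(\cP)$ onto
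\[
V_j=\operatorname{span}\{\partial^\alpha\phi(\omega_c):\ |\alpha|\le j,\ \text{all }c\}.
\]

\begin{definition}[Regular minimum]\label{def:reg}
A critical point $\bT^\circ$ of $L$ is a \emph{regular minimum} if:
\begin{itemize}
\item[(R1)] $H=\nabla^2L(\bT^\circ)$ is positive semidefinite with kernel $\cN^\perp$;
\item[(R2)] the products $\Delta^\circ\,\partial^\alpha\phi(\omega_c)$, for $|\alpha|\le1$ and all $c$, are linearly independent in $L^2(\cP)$;
\item[(R3)] the weights $a_i^\circ$ are nonzero, and they are distinct within each cluster.
\end{itemize}
\end{definition}

Condition (R1) says that the only flat directions are those forced by the parametrization. Condition (R2) says that the error is nonzero and that the noise is nondegenerate once each cluster is merged into one neuron. Criticality and (R3) give $\Delta^\circ\perp V_1$, so every point of $\cM$ is critical.

\begin{assumption}\label{ass:regime}
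The point $\bT^\circ$ is a regular minimum, $K=T/\eta$ is an integer, and one of the following holds.
\begin{itemize}
\item[(i)] $\bT_0=\bT^\circ$ and $T>0$ is fixed.
\item[(ii)] The gradient flow from $\bT_0$ converges to $\bT^\circ$, $T/\log(1/\eta)\to\infty$, and $T\le\eta^{-\kappa}$ for a fixed $\kappa\in(0,1)$.
\end{itemize}
\end{assumption}

Regime (i) is the fixed-horizon setting of~\cite{ghm}. Regime (ii) leaves enough time for training to converge. In the rest of this section $\bT$ denotes either the iterate $\bT_K$ or the diffusion $\bZ_T$, and $\Delta$, $J$, $\cK$ are evaluated at $\bT$. Limits are taken as $\eta\to0$, and $\OP$ denotes a bound in probability.

\begin{lemma}[Nondegenerate fluctuations]\label{lem:fluct}
Under Assumption~\ref{ass:regime}, stationarity~\eqref{eq:stat} holds and $\bT\to\bT^\circ$ in probability. If $z$ is the projection of $\bT-\bT^\circ$ onto $\cN$, then
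\[
\eta^{-1/2}\bigl(z,\nabla L(\bT)\bigr)\longrightarrow(\zeta,H\zeta)\quad\text{in law},
\]
where $\zeta$ is a centered Gaussian vector whose covariance is positive definite on $\cN$.
\end{lemma}

\begin{proof}
Appendix~\ref{app:fluct} proves everything except positive definiteness. The covariance found there is
\begin{equation}\label{eq:Gamma}
\Gamma=\int_0^{T_\infty}e^{-sH}\bS^\circ e^{-sH}\,\mathrm ds\quad\text{on }\cN,
\end{equation}
with $T_\infty=T$ in regime (i) and $T_\infty=\infty$ in regime (ii). We apply the eigenvector test of Hautus~\cite{hautus}.

We have $v^\top\bS^\circ v=c_0\|\Delta^\circ J^\circ v\|^2$. If $v\in\cN$ and $v^\top\Gamma v=0$, then (R2) gives $J^\circ e^{-sH}v=0$ for all $s<T_\infty$. Hence each component of $v$ in an eigenspace of $H$ lies in $\ker J^\circ$. It suffices to show that $Hv=\mu v$, $\mu>0$ and $J^\circ v=0$ imply $v=0$.

Write $v=(b_i,v_i)_i$ with $b_i\in\R$ and $v_i\in\R^q$, and put $S_c=-\nabla^2h_{\Delta^\circ}(\omega_c)$. We have $H=J^{\circ*}J^\circ-\langle\Delta^\circ,\nabla_{\bT}^2f\rangle$ and $\nabla h_{\Delta^\circ}(\omega_c)=0$. The equation $Hv=\mu v$ therefore reads
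\[
b_i=0,\qquad S_cv_i=\frac{m\mu}{a_i^\circ}\,v_i\qquad(i\in I_c).
\]
By (R2), the equation $J^\circ v=0$ gives $\sum_{i\in I_c}a_i^\circ v_i=0$. By (R3), the terms of this sum belong to different eigenspaces of $S_c$. So they all vanish.
\end{proof}

The neurons of a cluster thus respond to a common noise at different relaxation rates, and this is enough to give their positions a joint density in the limit.

\subsection{The optimal cutoff}

\begin{theorem}[Sharp form of the null-space theorem]\label{thm:cutoff}
Let Assumption~\ref{ass:regime} hold.
\begin{itemize}
\item[(a)] If every cluster is a single neuron, then $\|\Pi_{>0}\Delta\|=\OP(\sqrt\eta)$.
\item[(b)] If some cluster has at least two neurons, then for any deterministic $\lambda=\lambda(\eta)\ge0$,
\[
\|\Pi_{>\lambda}\Delta\|\to0\ \text{in probability}\qquad\Longleftrightarrow\qquad\lambda/\eta\to\infty .
\]
In particular,~\eqref{eq:claim} is false although~\eqref{eq:stat} holds.
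\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:fluct} gives $|\nabla L|=\OP(\sqrt\eta)$. In case (a), $J^\circ$ is injective by (R2) and (R3). The positive eigenvalues of $\cK$ are then bounded below near $\bT^\circ$, and Lemma~\ref{lem:upper} applies. The same lemma proves sufficiency in (b).

For necessity, suppose that $\lambda\le b\eta$ along a sequence $\eta\to0$, for some constant $b$. Let neurons $1$ and $2$ share a cluster, and fix a unit vector $\nu\in\R^q$. Let $v\in\cN$ have $w_1$-component $a_2\nu$, $w_2$-component $-a_1\nu$, and no other component. Then
\[
Jv=\frac{a_1a_2}{m}\bigl(\partial_\nu\phi(w_1)-\partial_\nu\phi(w_2)\bigr),
\]
so $\|Jv\|\le C|z|$ near $\bT^\circ$. Splitting $\Delta$ at the level $\lambda$ gives
\[
|v\cdot\nabla L|=|\langle Jv,\Delta\rangle|\le C|z|\,\|\Pi_{>\lambda}\Delta\|+\sqrt{b\eta}\,|v|\,\|\Delta\| .
\]
By Lemma~\ref{lem:fluct}, the resulting lower bound for $\|\Pi_{>\lambda}\Delta\|$ converges in law to
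\[
\frac{|\zeta\cdot Hv^\circ|-\sqrt b\,|v^\circ|\,\|\Delta^\circ\|}{C|\zeta|}.
\]
Here $Hv^\circ\ne0$ by (R1), so $\zeta\cdot Hv^\circ$ is a Gaussian variable of positive variance. The limit is therefore positive with positive probability.
\end{proof}

Together with Lemma~\ref{lem:upper}, the theorem says when the error can be read from the kernel and the target. In case (b), a cutoff $\lambda\to0$ satisfies $\|\Delta\|^2-\|\Pi_{\le\lambda}f^*\|^2\to0$ in probability exactly when $\lambda/\eta\to\infty$. The choice $\lambda=\sqrt\eta$ makes this difference $\OP(\sqrt\eta)$.

\subsection{Eigenvalues at powers of the learning rate}

Theorem~\ref{thm:cutoff} shows that some error lies outside the null space. The next result locates it. Let $n_r=\binom{q+r}{q}$ be the dimension of the polynomials of degree at most $r$ on $\R^q$.

\begin{theorem}[Spectral law]\label{thm:ladder}
Let Assumption~\ref{ass:regime} hold, let $r\ge1$, and suppose that every cluster has at least $n_{r-1}$ neurons. There is a random $C_\eta=\OP(1)$ such that, for $1\le j\le r$ and all $\lambda>0$,
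\begin{equation}\label{eq:ladder}
\|\Pi_{>\lambda}-P_j\|\le C_\eta\left(\sqrt{\frac{\eta^j}{\lambda}}+\sqrt{\frac{\lambda}{\eta^{j-1}}}\right).
\end{equation}
Moreover,
\begin{equation}\label{eq:nullupper}
\|\Pi_0\Delta\|\le\dist(f^*,V_r)+\OP(\sqrt\eta).
\end{equation}
\end{theorem}

\begin{proof}
We adapt the Taylor expansion used for flat limits in~\cite{wz,bu}. Put $\delta=\sqrt\eta$ and $u_i=(w_i-\omega_c)/\delta$ for $i\in I_c$. By Lemma~\ref{lem:fluct}, $(u_i)_i$ converges in law to a vector with a density. Also $|a_i|$ and $1/|a_i|$ are $\OP(1)$. The letter $C_\eta$ denotes quantities that are $\OP(1)$ and do not depend on the function $g$ below.

If $g\perp V_j$, all derivatives of $h_g$ of order at most $j$ vanish at each $\omega_c$. Taylor's formula and~\eqref{eq:form} give
\begin{equation}\label{eq:up}
|J^*g|\le C_\eta\delta^j\|g\|\qquad(g\perp V_j).
\end{equation}

Now let $g$ be arbitrary, and let $\pi_c$ be the Taylor polynomial of degree $j$ of $h_g(\omega_c+\cdot)$. For $i\in I_c$,
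\[
|\nabla\pi_c(\delta u_i)|\le C_\eta\bigl(|J^*g|+\delta^j\|g\|\bigr).
\]
The components of $u\mapsto\nabla\pi_c(\delta u)$ have degree at most $j-1$. Up to fixed factors, their coefficients are $\delta^{|\alpha|-1}\partial^\alpha h_g(\omega_c)$ for $1\le|\alpha|\le j$. Since $|I_c|\ge n_{j-1}$, evaluation of such polynomials at the points $(u_i)_{i\in I_c}$ is injective outside a proper algebraic set of configurations. The smallest singular value of the evaluation map is continuous in these points, and is almost surely positive under their limiting law. Its inverse is therefore $\OP(1)$. It follows that
\[
\delta^{j-1}|\partial^\alpha h_g(\omega_c)|\le C_\eta\bigl(|J^*g|+\delta^j\|g\|\bigr)\qquad(1\le|\alpha|\le j).
\]
The same bound holds for $\alpha=0$, because $|h_g(\omega_c)|\le|h_g(w_i)|+C_\eta\delta\|g\|$. The numbers $\partial^\alpha h_g(\omega_c)$ are the inner products of $g$ with a fixed spanning set of $V_j$. Hence
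\begin{equation}\label{eq:low}
\|P_jg\|\le C_\eta\bigl(\delta^{1-j}|J^*g|+\delta\|g\|\bigr).
\end{equation}

From~\eqref{eq:up} and~\eqref{eq:low} we obtain
\[
\|\Pi_{>\lambda}(I-P_j)\|\le C_\eta\frac{\delta^j}{\sqrt\lambda},\qquad
\|\Pi_{\le\lambda}P_j\|=\|P_j\Pi_{\le\lambda}\|\le C_\eta\Bigl(\frac{\sqrt\lambda}{\delta^{j-1}}+\delta\Bigr).
\]
Since $\Pi_{>\lambda}-P_j=\Pi_{>\lambda}(I-P_j)-\Pi_{\le\lambda}P_j$, this proves~\eqref{eq:ladder}. The extra term $\delta$ is absorbed because the two terms in~\eqref{eq:ladder} have product $\delta\ge\delta^2$. Finally,~\eqref{eq:low} gives $\|\Pi_0P_r\|\le C_\eta\delta$, and~\eqref{eq:nullupper} follows from $\Pi_0\Delta=\Pi_0f^*$.
\end{proof}

Orthogonal projections at distance less than one have the same rank. Thus $\cK$ has $\dim V_1$ eigenvalues of order one. For each $1\le j<r$ it has exactly $\dim V_{j+1}-\dim V_j$ eigenvalues of order $\eta^j$. Their joint eigenspace converges to $V_{j+1}\cap V_j^\perp$, and the error that they carry converges to
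\[
\|(P_{j+1}-P_j)f^*\|^2 .
\]
This amount depends neither on the learning rate nor on the batch size.

\subsection{What the null space measures}

For a single cluster, the null-space energy can be determined up to one order of differentiation. We use the following case of the Alexander--Hirschowitz theorem~\cite{ah}. If $j\ge5$, then for all $(u_1,\dots,u_m)$ outside a proper algebraic subset of $(\R^q)^m$, the map $\pi\mapsto(\pi(u_i),\nabla\pi(u_i))_{i\le m}$ on polynomials of degree at most $j$ has rank $\min(n_j,m(q+1))$.

\begin{theorem}\label{thm:null}
Let Assumption~\ref{ass:regime} hold with a single cluster, located at $\omega$. Let $r\ge5$ satisfy $n_r\le d\le n_{r+1}$, and suppose that the functions $\partial^\alpha\phi(\omega)$, $|\alpha|\le r+1$, are linearly independent. Then
\[
\dist(f^*,V_{r+1})-\OP(\sqrt\eta)\le\|\Pi_0\Delta\|\le\dist(f^*,V_r)+\OP(\sqrt\eta).
\]
\end{theorem}

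\begin{proof}
Keep the notation of the previous proof, and set $Bg=(h_g(w_i),\delta\nabla h_g(w_i))_i\in\R^d$. With probability tending to one all $a_i$ are nonzero, and then $\ker\cK=\ker B$. Let $\pi_g^j$ be the Taylor polynomial of degree $j$ of $u\mapsto h_g(\omega+\delta u)$. Then
\[
\bigl|Bg-(\pi^j_g(u_i),\nabla\pi^j_g(u_i))_i\bigr|\le C_\eta\delta^{j+1}\|g\| .
\]
For $j=r$, the evaluation map has a left inverse of norm $\OP(1)$, by~\cite{ah} and Lemma~\ref{lem:fluct}. So $Bg=0$ implies $|\partial^\alpha h_g(\omega)|\le C_\eta\delta\|g\|$ for $|\alpha|\le r$. This gives $\|\Pi_0P_r\|=\OP(\delta)$ and the upper bound.

For $j=r+1$, the evaluation map has a right inverse of norm $\OP(1)$. By linear independence, every polynomial of degree at most $j$ equals $\pi_g^j$ for some $g\in V_j$. We obtain a linear map $R:\R^d\to V_j$ with $\|R\|\le C_\eta\delta^{-j}$ and $\|BR-I\|\le C_\eta\delta$. If $g\perp V_j$, then $|Bg|\le C_\eta\delta^{j+1}\|g\|$. With probability tending to one, $g-R(BR)^{-1}Bg$ is then an element of $\ker\cK$ within $C_\eta\delta\|g\|$ of $g$. Hence $\|(I-P_{r+1})\Pi_{>0}\|=\OP(\delta)$. Applying $I-P_{r+1}$ to $f^*=\Pi_{>0}f^*+\Pi_0\Delta$ gives the lower bound.
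\end{proof}

The null space therefore records the error of a linear approximation with about $d$ terms. The network itself has the error of a single neuron. The next section shows that training does lead to this situation.

\section{Failure of the null-space theorem from random initialization}\label{sec:example}

\subsection{An open set of targets}

\begin{assumption}\label{ass:P}
The measure $\cP$ has mean zero, and the functions $x^\alpha\sigma(1+x_1)^j$, for $|\alpha|\le3$ and $0\le j\le5$, are linearly independent in $L^2(\cP)$.
\end{assumption}

These analytic functions are linearly independent on $\R^p$, because $e^{x_1}$ is not algebraic. The assumption thus holds for every centered $\cP$ whose support has an interior point. It also holds for the empirical measure of almost every centered set of $N>6\binom{p+3}{3}$ points. Indeed, one can choose $6\binom{p+3}{3}$ points on which the functions are independent and use the others to center the set. The Gram determinant is then a nonzero analytic function of centered configurations.

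\begin{theorem}\label{thm:example}
Under Assumption~\ref{ass:P}, there are an analytic target $f_0^*$ and a neighborhood $\mathcal U$ of it in $L^2(\cP)$ with the following property. For each bounded $f^*\in\mathcal U$ there are $r_0>0$, $\mathcal E>0$ and a sequence $\varepsilon_m\to0$ such that, for every width $m\ge2$, almost every $\bT_0\in(-r_0,r_0)^d$ and every $T$ as in Assumption~\ref{ass:regime}(ii), stationarity~\eqref{eq:stat} holds and both $\bT_K$ and $\bZ_T$ satisfy:
\begin{itemize}
\item[(a)] $\|\Delta\|^2\to\mathcal E$ in probability, whereas $\|\Pi_0\Delta\|\le\varepsilon_m+\OP(\sqrt\eta)$;
\item[(b)] $\|\Pi_{>\lambda}\Delta\|\to0$ in probability if and only if $\lambda/\eta\to\infty$;
\item[(c)] if $f^*=f_0^*$ and $m\ge p+2$, then $\|\Pi_0\Delta\|^2=\OP(\eta)$, and for any $b=b(\eta)\to\infty$,
\[
\|(\Pi_{>\eta/b}-\Pi_{>b\eta})\Delta\|^2\longrightarrow\mathcal E\quad\text{in probability}.
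\]
\end{itemize}
The same conclusions hold for every fixed $T>0$ if training starts at the limit of the gradient flow from $\bT_0$.
\end{theorem}

Since $r_0$ does not depend on $m$, the theorem covers i.i.d.\ initial weights with any density on $(-r_0,r_0)$, at all widths. The construction perturbs a target that one neuron can learn. We need the following fact, proved in Appendix~\ref{app:one}.

\begin{lemma}\label{lem:one}
Let Assumption~\ref{ass:P} hold. Put $A_0=\sqrt{2e}$ and $\omega_\rho=(\rho,0,\dots,0,1)\in\R^q$. For all small $\rho>0$, the gradient flow of the width-one network with target $A_0\phi(\omega_\rho)$, started at zero, converges to $(A_0,\omega_\rho)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
\emph{Step 1: the targets.} The Gram determinant of the functions $x^\alpha\sigma(1+\rho x_1)^j$, $|\alpha|\le3$, $j\le5$, is analytic in $\rho$ and nonzero at $\rho=1$. Fix a small $\rho>0$ for which it is nonzero and Lemma~\ref{lem:one} applies. We have
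\[
\partial^\alpha\phi(\omega_\rho)=(x,1)^\alpha\,\sigma^{(|\alpha|)}(1+\rho x_1),
\]
and $\sigma^{(j)}$ is a polynomial of exact degree $j+1$ in $\sigma$. The derivatives with $|\alpha|\le2$ are therefore linearly independent. Let $\psi$ be the element of their span that satisfies
\[
h_\psi(\omega_\rho)=0,\qquad\nabla h_\psi(\omega_\rho)=0,\qquad\nabla^2h_\psi(\omega_\rho)=-I .
\]
For a small $\varepsilon>0$, define
\[
f_0^*=A_0\phi(\omega_\rho)+\varepsilon\psi .
\]

The limit in Lemma~\ref{lem:one} is a nondegenerate minimum, since the residual vanishes there and $J$ is injective. The gradient field depends continuously on $f^*\in L^2(\cP)$, in $C^1$ on compact sets. So for every $f^*$ near $A_0\phi(\omega_\rho)$, the width-one flow from zero converges to the unique nearby critical point $(A,\omega)$, which depends continuously on $f^*$. For $f_0^*$ this point is still $(A_0,\omega_\rho)$.

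Put $\Delta^\circ=f^*-A\phi(\omega)$ and $h=h_{\Delta^\circ}$. Then $A>0$, $h(\omega)=0$ and $\nabla h(\omega)=0$. For $f_0^*$, the matrix $S=-\nabla^2h(\omega)$ equals $\varepsilon I$. Condition (R2) also holds for $f_0^*$. Indeed, the product of $\psi$ with a nontrivial combination of the $\partial^\alpha\phi(\omega_\rho)$, $|\alpha|\le1$, is a nonzero polynomial of degree at most $3$ in $x$ and at most $5$ in $\sigma$. Both $S\succ0$ and (R2) are open conditions. We choose $\mathcal U$ so that they and the convergence to $(A,\omega)$ persist, and we set $\mathcal E=\|\Delta^\circ\|^2>0$.

\medskip\noindent
\emph{Step 2: convergence at every width.} In this step constants do not depend on $m$, and $\avg$ is the average over $i\le m$. In the time $\tau=t/m$, gradient flow is
\[
\dot a_i=h_\Delta(w_i),\qquad\dot w_i=a_i\nabla h_\Delta(w_i).
\]
This vector field is Lipschitz for the maximum norm on bounded sets, uniformly in $m$. From $\bT_0=0$, all neurons follow the width-one trajectory. Given $\delta>0$, Gr\"onwall's inequality thus provides $r_0$ and $\tau_0$ such that every $\bT_0\in(-r_0,r_0)^d$ gives $\max_i|(a_i,w_i)-(A,\omega)|\le\delta$ at time $\tau_0$. We restart the clock at that time.

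Consider the region $\max_i|(a_i,w_i)-(A,\omega)|\le\delta_0$, for a small fixed $\delta_0$. Put
\[
u_i=w_i-\omega,\qquad s=\avg a_i-A,\qquad Q=\avg|u_i|^2,\qquad D=s^2+Q,
\]
and
\[
\chi:=f-A\phi(\omega)=s\,\phi(\omega)+\avg(a_iu_i)\cdot\nabla\phi(\omega)+O(Q).
\]
Then $\|\chi\|^2\le CD$ and $s^2\le C(\|\chi\|^2+Q)$. Since $S\succ0$, both $-h(w_i)$ and $-u_i\cdot\nabla h(w_i)$ are comparable to $|u_i|^2$. In particular,
\[
L-\tfrac12\mathcal E=\tfrac12\|\chi\|^2-\avg\bigl(a_ih(w_i)\bigr)
\]
is comparable to $D$. For the direction $X=(s,u_i)_i$ we have $JX=\chi+O(D)$. If $\delta_0$ is small enough, this yields
\[
X\cdot\nabla L=\langle\chi-\Delta^\circ,JX\rangle=\|\chi\|^2-\avg\bigl(a_i\,u_i\cdot\nabla h(w_i)\bigr)+O(D^{3/2})\ge cD .
\]
As $|X|^2=mD$, the Cauchy--Schwarz inequality gives $\mathrm dL/\mathrm d\tau=-m|\nabla L|^2\le-c^2D$. Consequently $\|\chi\|\le C\delta e^{-c'\tau}$ while the trajectory stays in the region. Using $h_\Delta=h-h_\chi$, we also get
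\[
\tfrac12\frac{\mathrm d}{\mathrm d\tau}|u_i|^2\le-c|u_i|^2+C|u_i|\,\|\chi\|,\qquad|\dot a_i|\le C\bigl(|u_i|^2+\|\chi\|\bigr).
\]
So $|u_i|+|\dot a_i|\le C\delta e^{-c''\tau}$ for every $i$. For $\delta$ small compared with $\delta_0$, the trajectory never leaves the region. It converges exponentially, uniformly in $\bT_0$, to a point $\Phi(\bT_0)$ of $\cM=\{w_i=\omega,\ \avg a_i=A\}$ at which all $a_i$ are positive.

At such a point, for $v=(b_i,v_i)_i$,
\[
v^\top Hv=\|Jv\|^2+\avg\bigl(a_i\,v_i^\top Sv_i\bigr).
\]
This vanishes exactly when all $v_i$ are zero and $\sum_ib_i=0$. So (R1) holds.

\medskip\noindent
\emph{Step 3: distinct output weights.} Fix $m\ge2$. We show that $\Phi$ is a $C^1$ submersion into $\cM$; see~\cite{falconer} for limit maps in general. Let $W_t$ be the Jacobian of the flow map. It is invertible and solves $\dot W_t=-(H+E_t)W_t$, where $H=\nabla^2L(\Phi(\bT_0))\succeq0$ and $\|E_t\|\le Ce^{-ct}$. Hence $\|W_tW_s^{-1}\|\le C$ for $t\ge s$, and
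\[
W_t=e^{-(t-s)H}W_s-\int_s^te^{-(t-t')H}E_{t'}W_{t'}\,\mathrm dt' .
\]
By (R1), $e^{-tH}$ converges to the orthogonal projection $P_{\cM}$ onto the directions of $\cM$, locally uniformly in $\bT_0$. So $W_t$ converges locally uniformly, $\Phi$ is $C^1$, and $D\Phi=P_{\cM}(I+O(e^{-cs}))W_s$. Taking $s$ large shows that $D\Phi$ has rank $\dim\cM$.

A submersion pulls back null sets to null sets, and each set $\{a_i=a_j\}$ with $i\neq j$ is null in $\cM$. Thus $\bT^\circ=\Phi(\bT_0)$ is a regular minimum for almost every $\bT_0$.

\medskip\noindent
\emph{Step 4: the spectrum.} The results of Section~\ref{sec:spec} now apply in both regimes, with one cluster of size $m$. Lemma~\ref{lem:fluct} gives~\eqref{eq:stat} and $\|\Delta\|^2\to\mathcal E$. Theorem~\ref{thm:cutoff} gives (b).

Inequality~\eqref{eq:nullupper} gives (a) with $\varepsilon_m=\dist(f^*,V_r)$, where $r$ is the largest integer such that $n_{r-1}\le m$. To see that $\varepsilon_m\to0$, let $g$ be orthogonal to every $V_r$. Then $h_g\equiv0$ by analyticity. A compactly supported finite signed measure that annihilates all sigmoid neurons is zero~\cite[Lemma~1]{cybenko}, so $g=0$.

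For (c), we may take $r=2$, because $n_1=p+2$. Since $f_0^*\in V_2$, we get $\|\Pi_0\Delta\|=\OP(\sqrt\eta)$. Next apply~\eqref{eq:ladder} with $j=2$ and $\lambda=\max(\eta/b,\eta^{3/2})$. As $\Delta\to\varepsilon\psi\in V_2$, this gives $\Pi_{\le\eta/b}\Delta\to0$ in probability. Part (b) gives $\Pi_{>b\eta}\Delta\to0$.
\end{proof}

\subsection{Discussion}

In case (c), $\dist(\Delta,\ker\cK)/\|\Delta\|$ tends to one, the largest possible value, whereas~\eqref{eq:claim} predicts zero. The failure is not due to a lack of capacity. Finite networks are dense in $L^2(\cP)$, so $\mathcal U$ contains targets that the trained architecture represents exactly at all large widths.

Separating training data from test data does not restore the statement either. The proof of Theorem~\ref{thm:ladder} uses the training distribution only through the law of the final parameters. It remains valid when $\cK$ and the error are computed under any other compactly supported measure. One can thus train on $N$ points with target $f_0^*$ and width $m\ge p+2$, and test under a measure whose support has an interior point. The test error then has a positive limit, while its null-space part is $\OP(\eta)$.

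Our results take $\eta\to0$ at each fixed width, and the minima in the example are local. They cover up to $\eta^{-1-\kappa}$ iterations for any $\kappa<1$. We make no claim about later times, when the output weights can drift along $\cM$ and the collapse studied in~\cite{chen} may occur. The path-kernel formulas of~\cite{ghm} do not depend on the statement examined here.

\section{Conclusion}\label{sec:concl}

For a network trained by SGD, the threshold between learned and unlearned kernel modes cannot in general be placed at zero. Any cutoff much larger than the learning rate captures the residual, and no smaller cutoff does so at a regular minimum with coinciding neurons. At such minima the noise enlarges the tangent space by higher derivatives of the neurons, with eigenvalues at successive powers of $\eta$. These modes can contain almost all of the remaining error without training reducing it. A small null-space energy is therefore no guarantee of a small error, even for wide networks trained to stationarity from random initialization.

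\appendix

\section{Completion of the proof of Lemma~\ref{lem:fluct}}\label{app:fluct}

We prove the Ornstein--Uhlenbeck approximation in the form needed, for SGD and the diffusion together.

\paragraph{Moments of the diffusion.}
The matrix $\bS$ is smooth and positive semidefinite, so $\bS^{1/2}$ is locally Lipschitz~\cite[Section~5.2]{sv}. Put $U=1+|a|^2$. We have $-a\cdot\nabla_aL=\langle\Delta,f\rangle\le\|f^*\|^2/4$, and the $aa$-block of $\bS$ is $O(U)$. The generator therefore maps $U^n$ to a function at most $C_n(U^{n-1}+\eta U^n)$. Localization, Gr\"onwall's inequality and induction on $n$ give
\begin{equation}\label{eq:mom}
\E[U(\bZ_t)^n]\le C_n(1+t)^n\qquad(t\le1/\eta),
\end{equation}
uniformly over bounded sets of initial points. The functions $L$, $\bS$ and their derivatives are bounded by polynomials in $|a|$ alone. In particular the diffusion does not explode.

\paragraph{A common recursion.}
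Let $X_k$ be $\bT_k$ or $\bZ_{k\eta}$, and let $\E_k$ denote conditional expectation at step $k$. Uniformly for $X_k$ in a compact set,
\begin{equation}\label{eq:rec}
\begin{gathered}
X_{k+1}=X_k-\eta\nabla L(X_k)+\eta\,\xi_{k+1}+O(\eta^2),\\
\E_k\xi_{k+1}=0,\qquad\E_k|\xi_{k+1}|^n\le C_n,\qquad\E_k[\xi_{k+1}\xi_{k+1}^\top]=\bS(X_k)+O(\eta).
\end{gathered}
\end{equation}
For SGD this is immediate. For the diffusion, take $\xi_{k+1}=(X_{k+1}-\E_kX_{k+1})/\eta$. By~\eqref{eq:mom} and the Burkholder--Davis--Gundy inequality, displacements within one step are $O(\eta)$ in every $L^n$. So the drift over the step is $-\eta\nabla L(X_k)+O(\eta^2)$ in every $L^n$, and It\^o's isometry gives the covariance.

Write $\bT-\bT^\circ=y+z$ with $y\in\cN^\perp$ and $z\in\cN$. Since $\nabla L$ vanishes on $\cM$, near $\bT^\circ$ we have
\begin{equation}\label{eq:local}
|\nabla_yL|\le C|z|^2,\qquad|\nabla_zL-Hz|\le C(|y|+|z|)|z| .
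\end{equation}
By (R1), a gradient trajectory that converges to $\bT^\circ$ therefore does so at a rate $Ce^{-c_1t}$ with $c_1>0$. Let $\mathcal C$ be a closed ball containing the unit neighborhood of the trajectory, and let $\gamma\ge1$ be a Lipschitz constant of $\nabla L$ on $\mathcal C$.

In regime (ii), let $k_1=\lceil\log(1/\eta)/(8\gamma\eta)\rceil$. In regime (i), let $k_1=0$ and $\kappa=1/2$. Fix
\[
0<\beta<\min\Bigl\{\frac18,\ \frac{c_1}{16\gamma},\ \frac{1-\kappa}5\Bigr\}.
\]
Replace $\xi_{k+1}$ by zero once one of $X_0,\dots,X_k$ has left $\mathcal C$. Let $\xi_j^z$ be the projection of $\xi_j$ onto $\cN$, and put
\[
G_k=\eta\sum_{k_1<j\le k}(I-\eta H)^{k-j}\xi_j^z .
\]
Burkholder's inequality gives $\|G_k\|_{L^n}\le C_n\sqrt\eta$ and $\|\sum_{j\le k}\xi_j\|_{L^n}\le C_n\sqrt k$. Since $K\le\eta^{-2}$, a union bound shows that the event
\[
\Omega=\Bigl\{|G_k|\le\eta^{(1-\beta)/2}\ \text{ and }\ \Bigl|\sum_{j\le k}\xi_j\Bigr|\le\eta^{-\beta/2}\sqrt k\ \text{ for all }k\le K\Bigr\}
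\]
satisfies $\mathbb P(\Omega^c)=O(\eta^n)$ for every $n$.

\paragraph{Estimates on $\Omega$.}
Up to step $k_1$, Gr\"onwall's inequality bounds the distance from $X_k$ to the gradient flow by $C\eta^{(1-\beta)/2-1/8}\log(1/\eta)\le\eta^{1/4}$, for small $\eta$. Thus $X_k$ stays in $\mathcal C$ and $|X_{k_1}-\bT^\circ|\le\eta^{2\beta}$.

After step $k_1$, as long as $|X_k-\bT^\circ|\le\eta^\beta$, equations~\eqref{eq:rec} and~\eqref{eq:local} give
\[
|z_{k+1}-G_{k+1}|\le(1-c\eta)|z_k-G_k|+C\eta\cdot\eta^{(1+\beta)/2}.
\]
Up to and including the first exit from this ball, we obtain
\begin{align}
|z_k-G_k|&\le e^{-c(k-k_1)\eta}|z_{k_1}|+C\eta^{(1+\beta)/2},\label{eq:zG}\\
|y_k|&\le\eta^{2\beta}+C\bigl(\eta^{4\beta}+T\eta^{1-\beta}\bigr)+2\eta^{(1-\beta)/2}\sqrt T\le C\eta^{2\beta}.\notag
\end{align}
Hence $|X_k-\bT^\circ|\le C\eta^{2\beta}<\eta^\beta$, and no exit occurs by step $K$. In particular $X_K\to\bT^\circ$ in probability. Inequality~\eqref{eq:zG} gives $z_K=G_K+o(\sqrt\eta)$ uniformly on $\Omega$. Here we use $z_{k_1}=0$ in regime (i), and $T/\log(1/\eta)\to\infty$ in regime (ii).

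\paragraph{The limit law and stationarity.}
The vector $G_K/\sqrt\eta$ is a sum of martingale differences. The sum of their fourth moments is $O(\eta)$. On $\Omega$, the sum of their conditional covariances converges to the matrix $\Gamma$ in~\eqref{eq:Gamma}. Under these two conditions, the martingale central limit theorem~\cite[Section~3.2]{hh} gives convergence in law to $N(0,\Gamma)$. So $z_K/\sqrt\eta$ has this limit, and~\eqref{eq:local} gives the joint limit with $\nabla L/\sqrt\eta$.

Finally, It\^o's formula and~\eqref{eq:mom} give
\[
\frac{\mathrm d}{\mathrm dt}\E[L(\bZ_t)]\Big|_{t=T}=-\E|\nabla L(\bZ_T)|^2+\frac\eta2\,\E\Tr\bigl(\bS\,\nabla^2L\bigr)(\bZ_T).
\]
On $\Omega$ the trace is bounded and $|\nabla L|^2\le C(|G_K|^2+\eta)$, so this event contributes $O(\eta)$. By the Cauchy--Schwarz inequality and~\eqref{eq:mom}, the contribution of $\Omega^c$ is smaller than any power of $\eta$. This proves~\eqref{eq:stat}.\qed

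\section{Proof of Lemma~\ref{lem:one}}\label{app:one}

Write $\theta=(a,v,b)\in\R\times\R^p\times\R$ and $F(\theta)=a\sigma(v\cdot x+b)$. Let $\mathbf e_1$ be the first basis vector of $\R^p$, and set $\theta_\rho=(A_0,\rho\mathbf e_1,1)$. The loss is $L_\rho=\frac12\|F(\theta)-F(\theta_\rho)\|^2$.

\paragraph{The case $\rho=0$.}
Since $\cP$ is centered, the flow from zero keeps $v=0$. With $D=A_0\sigma(1)-a\sigma(b)$,
\[
\dot a=D\sigma(b),\qquad\dot b=Da\sigma'(b),\qquad\dot D=-D\bigl(\sigma(b)^2+a^2\sigma'(b)^2\bigr).
\]
So $a$ and $b$ increase, and $D$ decreases to zero exponentially. The identity $(1+e^b)\sigma'(b)=\sigma(b)$ shows that $a^2/2=b+e^b-1$ along the flow. On this curve $a\sigma(b)$ is strictly increasing, and the curve passes through $(A_0,1)$. The flow therefore converges to $\theta_0=(A_0,0,1)$.

\paragraph{Approach for small $\rho$.}
Split $F=Y+W$, where $Y$ is the orthogonal projection of $F$ onto the affine functions. At $\theta_0$ we have $\partial_aF=\sigma(1)$ and $\nabla_vF=A_0\sigma'(1)x$. So $(Y,b)$ is a smooth chart on a small ball around $\theta_0$, and $DY\,DY^*\succeq cI$ there. On this ball $W=O(|v|^2)$ and $DW=O(|v|)$.

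Put $y=Y(\theta)-Y(\theta_\rho)$. Centering gives
\begin{equation}\label{eq:first}
\int xY\,\mathrm d\cP=\int xF\,\mathrm d\cP=a\sigma'(b)\Bigl(\int xx^\top\mathrm d\cP\Bigr)v+O(|v|^2).
\end{equation}
The matrix is invertible by Assumption~\ref{ass:P}, so $|v|\le C(\|y\|+\rho)$. It follows that $\dot\theta=-DY^*y+O((\|y\|+\rho)^3)$. After shrinking the ball, a trajectory that stays in it from time $t_0$ to time $t$ satisfies, for some $c>0$,
\[
\|y(t)\|\le e^{-c(t-t_0)}\|y(t_0)\|+C\rho^3,\qquad|\dot\theta|\le C(\|y\|+\rho^3).
\]
Fix a small $\delta>0$. By the case $\rho=0$ and continuity, there is a time $t_0$ at which $|\theta-\theta_0|\le\delta$ for all small $\rho$. Let $t_1=t_0+3c^{-1}\log(1/\rho)$. For small $\rho$ the preceding bounds keep the trajectory in the ball until $t_1$, and they give
\begin{equation}\label{eq:entry}
\|y(t_1)\|\le C\rho^3,\qquad|b(t_1)-1|\le C\delta,
\end{equation}
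with $C$ independent of $\delta$.

\paragraph{Trapping.}
Write $y=\rho^2s$, and consider the box $\mathcal Q=\{\|s\|\le1,\ |b-1|\le\delta_0\}$. Here $\delta_0$ is fixed, independently of $\delta$, so that $\mathcal Q$ lies in the chart for small $\rho$. The parameter $\theta$ is a smooth function of $(s,b,\rho)$. Using~\eqref{eq:first},
\[
a\sigma(b)=A_0\sigma(1)+O(\rho),\qquad a\sigma'(b)\,v=A_0\sigma'(1)\rho\,\mathbf e_1+O(\rho^2).
\]
Let $g$ be the component of $x_1^2$ orthogonal to the affine functions. It is nonzero by Assumption~\ref{ass:P}. Expanding $W$ to second order in $v$, and using $\sigma(b)\sigma''(b)/\sigma'(b)^2=1-e^b$, we find
\[
W(\theta)-W(\theta_\rho)=\rho^2\,\frac{A_0\sigma'(1)^2}{2\sigma(1)}\,(e-e^b)\,g+O(\rho^3).
\]
The left side is smooth in $(s,b,\rho)$, so its quotient by $\rho^2$ extends smoothly to $\rho=0$. Consequently, for some $c_2>0$,
\[
\rho^{-4}L_\rho\longrightarrow\tfrac12\|s\|^2+c_2(e^b-e)^2\qquad\text{in }C^2(\mathcal Q).
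\]
The limit is positive on $\partial\mathcal Q$. Its only critical point is $(0,1)$, which is nondegenerate. So for small $\rho$, the only critical point of $L_\rho$ in $\mathcal Q$ is $\theta_\rho$.

By~\eqref{eq:entry}, if first $\delta$ and then $\rho$ are chosen small, the point $\theta(t_1)$ lies in $\mathcal Q$ and has loss below $\min_{\partial\mathcal Q}L_\rho$. The flow then remains in this compact box. All its limit points are critical, so it converges to $\theta_\rho$.\qed

\end{document}
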